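# Linear-Programming Decoding of High-Rate Expander Codes Beyond the Product Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction of adversarial errors that the linear-programming (LP) decoder corrects in an expander code is studied over a fixed field, for constituent codes of rate $1-\varepsilon$ with $\varepsilon\to0$. The known guarantees for this decoder are $O(\varepsilon^2/\log^2(1/\varepsilon))$. It is shown that, on graphs of large degree and small second eigenvalue, suitable constituent codes raise the fraction to
$$\Omega\big(\varepsilon^2/(\log\log(1/\varepsilon))^2\big).$$
This holds even if the adversary gives the symbols reliabilities that vary within a fixed ratio $\Lambda$. For $\Lambda\ge4$, this order is optimal among all linear constituent codes on all graphs of degree at least $\varepsilon^{-2}$. For equal reliabilities and long codes, it is optimal up to the doubly logarithmic factor. It is also shown that, on the same good graphs, a random binary constituent code of relative distance $\delta$ with random edge orderings yields exactly $(3+2\sqrt2+o(1))\delta^2$ for equal reliabilities.

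## I. Introduction

Expander codes place symbols on the edges of a graph and impose a short constituent code at each vertex [1], [2]. On a good bipartite expander, their relative distance is at least about $\delta_A\delta_B$, the product of the relative distances of the constituent codes. Iterative decoders correct about a quarter of this *product bound* [3], and about a half of it with further techniques [4], [5].

Linear-programming (LP) decoding was introduced in [6] and first analyzed by means of dual witnesses in [7]. Feldman and Stein [8] showed that it corrects about a quarter of the product bound in binary expander codes. Skachek [9] proved this over every finite field and made the dependence on the spectrum explicit. He also tabulated the resulting guarantee for random binary constituent codes and for Reed–Solomon constituent codes. Related bounds on pseudocodeword weights appear in [10].

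The two tables in [9] differ greatly at high rates. For constituent codes of rate $1-\varepsilon$, the guarantee is $\varepsilon^2/4$ over large fields. Over a fixed field, the sphere-packing bound limits any constant multiple of $\delta_A\delta_B$ to $O(\varepsilon^2/\log^2(1/\varepsilon))$. Barg and Zémor showed that the true *distance* can exceed the product bound [11]. They also decoded a modified construction up to half the Zyablov bound [4], which has order $\varepsilon^2/\log(1/\varepsilon)$.

In this work, we ask how much of the loss over small fields is inherent in the decoder of [9]. Let $\rho_\Lambda$ be the fraction of errors that it always corrects when the symbols carry arbitrary reliabilities in $[1,\Lambda]$. The setting of [9] is $\Lambda=1$. For binary codes, general $\Lambda$ corresponds to the fundamental cone property of [12]. We prove the following for small $\varepsilon$.

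1. For every fixed $\Lambda$, every field, and every graph of sufficiently large degree and small second eigenvalue, some constituent codes give $\rho_\Lambda=\Omega(\varepsilon^2/(\log\log(1/\varepsilon))^2)$ (Theorem III.2). This exceeds the product bound and the Zyablov bound by unbounded factors.
2. Over a fixed field, all linear constituent codes on all graphs of degree at least $\varepsilon^{-2}$ give $\rho_4=O(\varepsilon^2/(\log\log(1/\varepsilon))^2)$ (Theorem IV.3). For $\Lambda=1$ our upper bound is only about $2\varepsilon^2$.
3. On graphs as in item 1, a random binary constituent code of relative distance $\delta$, with independent random edge orderings, gives $\rho_1=(3+2\sqrt2+o(1))\delta^2$ with high probability (Theorem V.2). This is about $23.3$ times the guarantee in [9].

Thus random constituent codes are far from optimal for LP decoding. The better codes spend half of their redundancy on sparse parity checks in the style of Gallager [13]. Their analysis combines the orientations of [8], [9] with a collision count of the kind used for $\ell_1$ recovery in [14]. The converse applies the set-pair inequality of Bollobás [15] to a dual witness.

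Section II describes the codes and the decoder. Section III gives the construction, and Section IV gives the converse. Section V treats random constituent codes. Section VI compares the results and lists what remains open.

## II. Codes and Decoder

Let $\mathcal G=(A\cup B,E)$ be a simple $\Delta$-regular bipartite graph with $V=A\cup B$ and $|A|=|B|=n\ge2$. Let $\gamma\Delta$ be its second largest eigenvalue. Denote by $E(v)$ the set of edges at $v$, and by $E(v,H)$ the set of those that join $v$ to a set $H\subseteq V$.

For $\phi:V\to\mathbb R$, let $(M\phi)_v$ be the average of $\phi$ over the neighbors of $v$. Let $\bar\phi_A$ and $\|\phi\|_A$ be the mean and the root mean square of $\phi$ on $A$, and similarly for $B$. Then
$$\|M\phi-\bar\phi_B\|_A\le\gamma\|\phi\|_B, \tag{1}$$
and the same holds with $A$ and $B$ exchanged. We write $h$ for the binary entropy function and $t_+$ for $\max(t,0)$.

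Each vertex carries a linear code $\mathcal C(v)\subseteq\mathbb F_q^{E(v)}$. The code $\mathsf C$ consists of the words in $\mathbb F_q^E$ whose restriction to every $E(v)$ lies in $\mathcal C(v)$. We say that $\mathsf C$ has *local redundancy* $\varepsilon$ if every $\mathcal C(v)$ has codimension at most $\varepsilon\Delta$. Its rate is then at least $1-2\varepsilon$.

The LP of [9] has a probability distribution $(w_{v,b})_{b\in\mathcal C(v)}$ at each vertex. The two endpoints of an edge $e$ must give the same marginals
$$f_e^{(\alpha)}=\sum_{b\in\mathcal C(v):\,b_e=\alpha}w_{v,b}. \tag{2}$$
Given a received word $y$ and reliabilities $\lambda_e>0$, the decoder minimizes $\sum_e\lambda_e(1-f_e^{(y_e)})$. For $\lambda_e\equiv1$ this is the decoder of [9]. It *succeeds* if the transmitted codeword is the unique optimum.

*Definition:* $\rho_\Lambda(\mathsf C)$ is the supremum of all $\rho$ such that the decoder succeeds for every pattern of at most $\rho|E|$ errors and all reliabilities in $[1,\Lambda]$.

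Clearly $\rho_\Lambda$ is nonincreasing in $\Lambda$. Translation by a codeword preserves the LP polytope, so we assume that the zero word was transmitted.

*Definition:* A *pseudocodeword* is a family of numbers $w_{v,b}\ge0$, indexed by the nonzero $b\in\mathcal C(v)$ and not all zero, for which the two endpoints of every edge agree in (2) for all $\alpha\ne0$. We put
$$p_v=\sum_{b\ne0}w_{v,b},\qquad x_e=\sum_{\alpha\ne0}f_e^{(\alpha)},\qquad x(F)=\sum_{e\in F}x_e .$$

For $\alpha\ne0$, let $g_e^{(\alpha)}$ be $\lambda_e$ if $y_e=0$, be $-\lambda_e$ if $y_e=\alpha$, and be $0$ otherwise. The cost of a feasible point exceeds that of the zero word by $\sum g_e^{(\alpha)}f_e^{(\alpha)}$. Every pseudocodeword has a positive multiple that is feasible. Hence the decoder succeeds if and only if this sum is positive on all pseudocodewords.

**Lemma II.1.** Let $S$ be the set of edges in error, and let all reliabilities lie in $[1,\Lambda]$.

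1. If $x(S)<x(E)/(\Lambda+1)$ for every pseudocodeword, then the decoder succeeds. For $q=2$ and $\Lambda=1$, the condition is also necessary.
2. If the decoder succeeds, then there is a *dual witness*, that is, a family of numbers $\tau_{v,e}^{(\alpha)}$, $\alpha\ne0$, with
$$\tau_{u,e}^{(\alpha)}+\tau_{v,e}^{(\alpha)}=g_e^{(\alpha)}\quad\text{for } e=\{u,v\}, \tag{3}$$
$$\sum_{e\in E(v):\,b_e\ne0}\tau_{v,e}^{(b_e)}>0\quad\text{for nonzero } b\in\mathcal C(v). \tag{4}$$

*Proof.* The excess cost is at least $x(E\setminus S)-\Lambda x(S)$, with equality for $q=2$ and $\Lambda=1$. This proves part 1.

For part 2, compactness gives $\kappa>0$ such that the excess cost is at least $\kappa\sum w_{v,b}$ on all pseudocodewords. Farkas' lemma then provides multipliers for the equations (2) that satisfy (3) and make each sum in (4) at least $\kappa$. ∎

**Lemma II.2.** Suppose that all constituent codes have relative distance at least $\delta$, and that $\gamma\le\delta/2$. Scale a pseudocodeword so that $x(E)=|E|$. Then $x_e\le\min(p_u,p_v)$ for $e=\{u,v\}$, and on each side of the graph $\bar p\le1/\delta$ and $\|p\|\le2/\delta^2$. Moreover,
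$$\sum_{v\in W}p_v\le 3\sqrt\zeta\,n/\delta^2\quad\text{whenever } |W|\le\zeta n. \tag{5}$$

*Proof.* The first claim follows from (2). It gives
$$\delta\Delta p_v\le x(E(v))\le\Delta(Mp)_v .$$
Summing the left inequality over one side yields $\bar p\le1/\delta$. By (1), $\delta\|p\|_A\le1/\delta+\gamma\|p\|_B$, and symmetrically. So the larger of the two norms is at most $1/(\delta(\delta-\gamma))\le2/\delta^2$. Finally, (5) follows from the Cauchy–Schwarz inequality. ∎

The next two lemmas pass from a single vertex to the whole graph.

**Lemma II.3.** Suppose that an independent random choice at each vertex $v$ determines, for each $D\subseteq E(v)$, whether $v$ is *bad for $D$*. Suppose that each of these events has probability at most $2^{-5/\zeta}$. Then, with probability at least $1-2^{-n}$,
$$\text{for every } H\subseteq V,\text{ at most }\zeta n\text{ vertices } v\text{ are bad for } E(v,H). \tag{6}$$

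*Proof.* There are at most $2^{4n}$ pairs $(H,W)$ of vertex sets with $|W|>\zeta n$. For each pair, the probability that every $v\in W$ is bad for $E(v,H)$ is at most $2^{-5n}$. ∎

A *random set of density $a$* contains each element independently with probability $a$.

**Lemma II.4.** Suppose that, for each $v$, a random subset of $E(v)$ of density $a$ has a property $\mathcal P_v$ with probability at least $1-1/(3\Delta^2)$. Then there is $H\subseteq V$ such that $E(v,H)$ has $\mathcal P_v$ for all $v$.

If all sizes $|E(v,H)|$ lie in $[a_1\Delta,a_2\Delta]$, then $H$ has between $a_1n$ and $a_2n$ vertices on each side, and it spans at most $a_2^2|E|$ edges.

*Proof.* Take $H$ random of density $a$. The event at $v$ depends only on the neighbors of $v$, and fewer than $\Delta^2$ other vertices share a neighbor with $v$. The Lovász local lemma [16] therefore applies. The size bounds follow from $\Delta|H\cap A|=\sum_{v\in B}|E(v,H)|$ and its mirror image. ∎

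## III. Using Sparse Checks in the Constituent Codes

Fix $\Lambda\ge1$, and put $\eta=1/(10(\Lambda+1))$ and $\beta=\eta^3/72$. For small $\varepsilon$, define
$$\delta=\frac{\varepsilon}{4\log_2(1/\varepsilon)},\qquad \ell=\lceil\log_2(\varepsilon/\delta)\rceil,\qquad j=\lceil6\ell/\eta\rceil,$$
$$m=\Big\lfloor\frac{\varepsilon\Delta}{2j}\Big\rfloor,\qquad \zeta=\frac{\delta^4}{9j^2}.$$
Note that $j=O(\log\log(1/\varepsilon))$.

We have $h(\delta)+\delta<\varepsilon/2$. So for large $\Delta$, the Gilbert–Varshamov bound gives a linear code $\mathcal C_0$ of length $\Delta$, codimension at most $\varepsilon\Delta/2$, and relative distance at least $\delta$, over any field.

At each vertex $v$, make $j$ independent random assignments of the edges of $E(v)$ to $m$ bins. In each assignment, every edge picks its bin uniformly and independently. Call the $jm$ bins the *checks* of $v$. Let $\mathcal C(v)$ consist of the words of $\mathcal C_0$ whose entries sum to zero in every check. The resulting code has local redundancy $\varepsilon$.

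For a set $Q$ of checks of $v$, let $X_e(Q)$ be the number of checks in $Q$ that contain $e$.

*Definition:* The vertex $v$ is *bad for* $D\subseteq E(v)$ if some set $Q$ of $\phi jm$ checks, with $\phi\le\beta$, violates
$$\sum_{e\in D}\big(X_e(Q)-\eta j\big)_+\le\tfrac32|Q|+2^{-\ell}\phi|D|+\zeta\Delta . \tag{7}$$

**Lemma III.1.** For fixed $D$, the vertex $v$ is bad for $D$ with probability at most $\Delta\exp(-\zeta\Delta)$.

*Proof.* Fix a nonempty $Q$ and put $z=(3/\phi)^{2/3}$. Then $\ln z\ge1$ and $\phi z\le(9\beta)^{1/3}=\eta/2$. The variables $X_e=X_e(Q)$ are independent. Each is a sum of $j$ independent indicators with total mean $\phi j$, so
$$\mathbb E z^{X_e}\le\exp(\phi zj)\le z^{\eta j/2}.$$
It follows that
$$\mathbb E z^{(X_e-\eta j)_+}\le1+z^{-\eta j/2}\le1+\phi^{2\ell}\le1+2^{-\ell}\phi .$$
By Markov's inequality, (7) fails with probability at most
$$z^{-3|Q|/2}\exp(-\zeta\Delta)=(\phi/3)^{|Q|}\exp(-\zeta\Delta).$$
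There are at most $(3/\phi)^{|Q|}$ sets of this size, and at most $\Delta$ possible sizes. ∎

We use the following case of [9, Lemma VI.1]. Let $\mu\in(0,1]$, let $\gamma\le\mu$, and let $\mu\Delta/2$ be an integer. Then every set of at most $\frac{\mu^2-\gamma\mu}{1-\gamma}|E|$ edges can be oriented so that all in-degrees are at most $\mu\Delta/2$.

**Theorem III.2.** For every $\Lambda\ge1$ there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$ there are $\Delta_0$ and $\gamma_0>0$ such that, for every $q$ and every graph with $\Delta\ge\Delta_0$ and $\gamma\le\gamma_0$, the code above satisfies
$$\rho_\Lambda(\mathsf C)\ge\frac{c\,\varepsilon^2}{(\ln\ln(1/\varepsilon))^2}$$
with probability at least $1-2^{-n}$.

*Proof.* By Lemmas II.3 and III.1, we may assume (6). Put $\mu=2\lfloor\beta m\rfloor/\Delta$, which is at least $\beta\varepsilon/(2j)$ for large $\Delta$. Take $\gamma_0=\min(\delta^2/4,\ \beta\varepsilon/(4j))$. We show that $\rho_\Lambda\ge\mu^2/2$.

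Let $|S|\le\mu^2|E|/2$. Since $\gamma\le\mu/2$, we can orient $S$ so that the set $T_v$ of edges entering $v$ has size at most $\beta m$. Put $\phi_v=|T_v|/m\le\beta$. Then
$$\bar\phi_A+\bar\phi_B=\frac{|S|}{mn}\le\frac{2\beta^2m}{\Delta}\le\varepsilon . \tag{8}$$
Take a pseudocodeword with $x(E)=|E|$.

*Step 1: an inequality at one vertex.* Let $Q_v$ be the set of checks of $v$ that meet $T_v$, so that $|Q_v|\le\phi_vjm$. Put
$$I_v=\sum_{C\in Q_v}x(C)\ \ge\ j\,x(T_v).$$
For $t\ge0$, define $Z_t=\{e\in E(v):x_e>t\}$ and $H_t=\{u:p_u>t\}$. Let $Q_{v,t}$ be the set of checks in $Q_v$ that meet $Z_t$. Then
$$I_v=\int_0^{p_v}\sum_{e\in Z_t}X_e(Q_{v,t})\,dt . \tag{9}$$
No word of $\mathcal C(v)$ has exactly one nonzero entry in a check $C$. Hence $x(C)\ge2\max_{e\in C}x_e$, and
$$\int_0^{p_v}|Q_{v,t}|\,dt\le I_v/2 . \tag{10}$$

By Lemma II.2, $Z_t\subseteq E(v,H_t)$. Let $\chi_{v,t}$ be $1$ if $v$ is bad for $E(v,H_t)$, and $0$ otherwise. We bound the integrand of (9) by (7) when $\chi_{v,t}=0$, and by $j\Delta$ when $\chi_{v,t}=1$. In both cases it is at most
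$$\eta j|Z_t|+\tfrac32|Q_{v,t}|+2^{-\ell}\phi_v|E(v,H_t)|+\zeta\Delta+j\Delta\chi_{v,t}.$$
Integrating and using (10), we obtain
$$\frac j4\,x(T_v)\le\frac{I_v}4\le\eta j\,x(E(v))+2^{-\ell}\Delta\phi_v(Mp)_v+\zeta\Delta p_v+j\Delta\int_0^{p_v}\chi_{v,t}\,dt. \tag{11}$$

*Step 2: summation over $V$.* The first terms on the right of (11) sum to $2\eta j|E|$. By (1), (8) and Lemma II.2, the second terms sum to at most
$$2^{-\ell}\Big(\frac\varepsilon\delta+\frac{4\gamma}{\delta^2}\Big)|E|\le2|E| .$$
The third terms sum to at most $2\zeta|E|/\delta\le|E|$.

For the last terms, (6) shows that at each level $t$ at most $\min(\lfloor\zeta n\rfloor,|H_t|)$ vertices contribute. The integral of this minimum is the sum of the $\lfloor\zeta n\rfloor$ largest values of $p$. By (5), these terms sum to at most $3j\sqrt\zeta\,|E|/\delta^2=|E|$.

For small $\varepsilon$ we have $\ell\ge3$, and so $j\ge16/\eta$. Therefore
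$$x(S)\le\Big(8\eta+\frac{16}j\Big)|E|\le9\eta|E|<\frac{x(E)}{\Lambda+1}.$$
Lemma II.1 gives $\rho_\Lambda\ge\mu^2/2\ge\beta^2\varepsilon^2/(8j^2)$. ∎

The proof uses the randomness only through (6). This allows two variations.

First, all the codes $\mathcal C(v)$ may be reorderings of one code. For a fixed system of checks, the probability that a random reordering is bad for $D$ depends only on $|D|$. By Lemma III.1, for some system the sum of these probabilities over the $\Delta+1$ sizes is at most $(\Delta+1)\Delta\exp(-\zeta\Delta)$. Lemma II.3 then applies to independent reorderings of that system.

Second, the codes can be constructed deterministically in polynomial time for fixed $q$, $\varepsilon$ and $\Lambda$. Start with a bipartite Ramanujan graph [17] of a large fixed degree $\Delta_1$. Replace each vertex by $k$ copies and each edge by $K_{k,k}$. This preserves $\gamma$ and gives $\Delta=k\Delta_1$.

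For large $k$ we have $2^\Delta2^k(\Delta\exp(-\zeta\Delta))^{\zeta k/2}<1$. So there are $k$ systems of checks such that every $D$ makes at most $\zeta k/2$ of them bad. They can be found by a search that does not depend on $n$. Assign them to the $k$ copies of every vertex, ordering the common neighbors of the copies identically. All copies see the same set $D$ for a given $H$, so (6) holds.

## IV. Limits for Arbitrary Constituent Codes

No expansion is assumed in this section. We begin with a dimension count.

**Proposition IV.1.** Every code of local redundancy $\varepsilon<1/2$ has $\rho_1\le2\varepsilon^2+2/n$.

*Proof.* Put $k=\lfloor2\varepsilon n\rfloor+1$. By averaging, some $k$ vertices of $A$ and $k$ vertices of $B$ span at least $k^2\Delta/n>2k\varepsilon\Delta$ edges. These vertices impose at most $2k\varepsilon\Delta$ linear constraints. So there is a nonzero codeword of weight at most $2k\varepsilon\Delta+1$. The decoder fails when $y$ agrees with this codeword on half of its support, rounded up, and is zero elsewhere. ∎

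The stronger bound rests on the following observation. If a dual witness is negative on a small typical set of edges at a vertex, then it is positive on a much larger set.

Let $\mathcal C$ be a linear code of length $\Delta$ and codimension at most $\varepsilon\Delta$. For $0<\sigma\le a\le1$, put
$$z=\lceil\sigma\Delta\rceil,\qquad \xi=\frac{\sigma}{11a}\,q^{-\varepsilon/\sigma}. \tag{12}$$

*Definition:* A set $Z$ of $z$ coordinates is *$\sigma$-isolated* if there is a set $X$, disjoint from $Z$ and of size at most $\xi\Delta$, that meets every $z$-set $Z'\ne Z$ with $\mathbf 1_Z-\mathbf 1_{Z'}\in\mathcal C$.

**Lemma IV.2.**

1. If $z\le\xi\Delta$, then a random set of density $a$ contains a $\sigma$-isolated set with probability at most $2^{-z}$.
2. Let $\tau$ be a dual witness, and let $\alpha\in\{1,-1\}$ and $t>0$. Suppose that $\tau_{v,e}^{(\alpha)}\le-t$ on a $z$-set $Z\subseteq E(v)$ that is not $\sigma$-isolated for $\mathcal C(v)$. Then $\tau_{v,e}^{(-\alpha)}>t$ for more than $\xi\Delta$ edges $e\in E(v)$.

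*Proof.* 1) We use the theorem of Bollobás [15]: if $|Z_i|\le z$ and $|X_i|\le k$, and $Z_i\cap X_{i'}=\emptyset$ exactly when $i=i'$, then there are at most $\binom{z+k}z$ pairs $(Z_i,X_i)$.

The isolated sets whose indicators lie in one coset of $\mathcal C$, together with their sets $X$, form such a family with $k=\lfloor\xi\Delta\rfloor$. Since $z\le\xi\Delta$, their number is at most $(5.5\,\xi/\sigma)^z$. There are at most $q^{\varepsilon\Delta}\le q^{\varepsilon z/\sigma}$ cosets. So the expected number of isolated subsets of the random set is at most
$$\big(5.5\,a\,\xi\,q^{\varepsilon/\sigma}/\sigma\big)^z=2^{-z}.$$

2) Let $X=\{e\in E(v)\setminus Z:\tau_{v,e}^{(-\alpha)}>t\}$, and suppose that $|X|\le\xi\Delta$. Then some $z$-set $Z'\ne Z$ avoids $X$ and satisfies $b=\alpha(\mathbf 1_Z-\mathbf 1_{Z'})\in\mathcal C(v)$. For this $b$, the sum in (4) is at most $-t|Z\setminus Z'|+t|Z'\setminus Z|=0$, a contradiction. ∎

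**Theorem IV.3.** For every $q$ there is $\varepsilon_q>0$ such that every code over $\mathbb F_q$ of local redundancy $\varepsilon<\varepsilon_q$, on a graph with $\Delta\ge\varepsilon^{-2}$, satisfies
$$\rho_4(\mathsf C)\le\frac{1024\,\varepsilon^2}{(\log_q\ln(1/\varepsilon))^2}.$$

*Proof.* Put $L=\ln(1/\varepsilon)$, $K=\frac1{16}\log_qL$ and $a=\varepsilon/K$. We use (12) with two values of $\sigma$:
$$\sigma_1=\frac a8,\qquad \xi_1=\frac1{88\sqrt L};\qquad\qquad \sigma_2=\frac{a\xi_1}{64},\qquad \xi_2=\frac{\xi_1}{704}\,q^{-64K/\xi_1}.$$
Since $K/\xi_1=O(\sqrt L\log L)=o(L)$, we have $\xi_i=\varepsilon^{o(1)}$, while $\sigma_i=\varepsilon^{1+o(1)}$. Hence, for small $\varepsilon$,
$$\Delta^{1/3}\le\sigma_i\Delta\le\lceil\sigma_i\Delta\rceil\le\xi_i\Delta,\qquad \xi_1\xi_2/128>(q-1)\varepsilon . \tag{13}$$

Consider a random subset of $E(v)$ of density $a$. By the Chernoff bound and Lemma IV.2, except with probability $4\cdot2^{-\Delta^{1/3}}$, it has size in $[a\Delta/2,\,2a\Delta]$ and contains no $\sigma_1$-isolated or $\sigma_2$-isolated set. Lemma II.4 gives a set $H$ for which every $E(v,H)$ has these properties.

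Let $S$ be the set of edges spanned by $H$. Then
$$|H|\ge an,\qquad a\Delta|H|/4\le|S|\le4a^2|E| .$$
The number $4a^2$ is the bound in the theorem. Let $y=\mathbf 1_S$, with reliability $4$ on $S$ and $1$ elsewhere. Then $g_e^{(1)}=-4$ on $S$, and $g_e^{(\alpha)}\le1$ for all $e$ and $\alpha$. Suppose that the decoder succeeds, and let $\tau$ be a dual witness.

*Step 1.* By (3), every $e\in S$ has an endpoint $v\in H$ with $\tau_{v,e}^{(1)}\le-2$. Vertices with fewer than $\sigma_1\Delta$ such edges account for at most $a\Delta|H|/8$ of these incidences. No vertex has more than $2a\Delta$ of them. So at least $|H|/16\ge an/16$ vertices of $H$ have at least $\sigma_1\Delta$ such edges.

These edges lie in $E(v,H)$. By Lemma IV.2, each of these vertices has more than $\xi_1\Delta$ edges $e=\{u,v\}$ with $\tau_{v,e}^{(-1)}>2$. At the other endpoint, (3) gives $\tau_{u,e}^{(-1)}<-1$. Also $e\in E(u,H)$, because $v\in H$.

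*Step 2.* We have found at least $a\xi_1\Delta n/16$ pairs $(u,e)$ with $e\in E(u,H)$ and $\tau_{u,e}^{(-1)}<-1$. Vertices in fewer than $\sigma_2\Delta$ of these pairs account for at most $2n\sigma_2\Delta=a\xi_1\Delta n/32$ pairs. No vertex is in more than $2a\Delta$ pairs. So at least $\xi_1n/64$ vertices $u$ are in at least $\sigma_2\Delta$ pairs.

By Lemma IV.2, each of them has more than $\xi_2\Delta$ edges with $\tau_{u,e}^{(1)}>1$. At the other endpoint $v$ of such an edge, $\tau_{v,e}^{(1)}<0$.

*Step 3.* By averaging over the $2n$ vertices and (13), some vertex $v$ has a set $N$ of more than $(q-1)\varepsilon\Delta$ edges with $\tau_{v,e}^{(1)}<0$. Let $\mathbf h_e$ be the columns of a parity-check matrix of $\mathcal C(v)$ with at most $\varepsilon\Delta$ rows. Consider the system
$$\sum_{e\in N}\mathbf h_e\,t_e^{\,q-1}=0$$
over $\mathbb F_q$. It has more variables than the sum of the degrees of its equations. By the Chevalley–Warning theorem [18], it has a nonzero solution. Then $(t_e^{q-1})_{e\in N}$, extended by zeros, is a nonzero $0/1$ word of $\mathcal C(v)$ supported on $N$. This contradicts (4). ∎

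**Corollary IV.4.** Fix $q$ and $\Lambda\ge4$. The supremum of $\rho_\Lambda$ over codes of local redundancy $\varepsilon$, on graphs of degree at least $\varepsilon^{-2}$, is
$$\Theta\big(\varepsilon^2/(\log\log(1/\varepsilon))^2\big)\qquad(\varepsilon\to0).$$

## V. Random Binary Constituent Codes

We now turn to the constituent codes behind the binary table of [9]. Let $q=2$, and let $\mathcal C$ be the null space of a uniformly random $r\times\Delta$ matrix, where $r=\lfloor\varepsilon\Delta\rfloor$. Define $\delta<1/2$ by $h(\delta)=\varepsilon$. Each $\mathcal C(v)$ is obtained from $\mathcal C$ by an independent uniformly random ordering of $E(v)$.

**Lemma V.1.** Fix $c,\kappa>0$. Let $\omega\in[2\kappa,1-2\kappa]^\Delta$ satisfy $\sum_ih(\omega_i)\ge(\varepsilon+c)\Delta$. Then $\omega$ lies in the convex hull of $\mathcal C$ with probability $1-\exp(-\Omega(\Delta))$, uniformly in $\omega$.

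*Proof.* Let $\omega'$ be one of the $2\Delta$ vectors obtained by changing one entry of $\omega$ by $\pm\kappa$. Let $P$ be the product distribution on $\{0,1\}^\Delta$ with mean $\omega'$. Let $\mathcal T$ be the set of nonzero words with $P(b)\le2^{-(\varepsilon+c/2)\Delta}$. By Hoeffding's inequality, $P(\mathcal T)=1-\exp(-\Omega(\Delta))$.

The events $b\in\mathcal C$, for $b\ne0$, are pairwise independent and have probability $2^{-r}$. Therefore the sums
$$2^r\sum_{b\in\mathcal T\cap\mathcal C}P(b)\qquad\text{and}\qquad2^r\sum_{b\in\mathcal T\cap\mathcal C}P(b)\,b_i$$
have variance at most $2^r\sum_{b\in\mathcal T}P(b)^2\le2^{-c\Delta/2}$. Their means are within $\exp(-\Omega(\Delta))$ of $1$ and $\omega'_i$, respectively. By Chebyshev's inequality, with the stated probability, all $2\Delta$ vectors $\omega'$ lie within Euclidean distance $\exp(-\Omega(\Delta))$ of the hull.

If $\omega$ were outside the hull, a unit vector would separate them. That vector has an entry of magnitude at least $\Delta^{-1/2}$. So some $\omega'$ would be at distance at least $\kappa\Delta^{-1/2}$ from the hull, which is impossible for large $\Delta$. ∎

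**Theorem V.2.** For every $\nu>0$ and every sufficiently small $\varepsilon$, there is $\gamma_0>0$ such that, on graphs with $\gamma\le\gamma_0$,
$$(3+2\sqrt2-\nu)\,\delta^2\le\rho_1(\mathsf C)\le(3+2\sqrt2+\nu)\,\delta^2$$
with probability tending to $1$ as $\Delta\to\infty$, uniformly in the graph. The upper bound requires neither expansion nor random orderings.

*Proof.* Fix a small $\eta\le1/5$. We prove both bounds up to factors $1\pm O(\eta)$. We use that $\delta/h(\delta)\to0$ and $h(t\delta)/h(\delta)\to t$ as $\varepsilon\to0$, for fixed $t>0$.

*Upper bound.* Put $\theta=(1+\sqrt2)(1+5\eta)\delta$. For a set $D$ of coordinates, let $\omega_D$ equal $1-\eta$ on $D$ and $(1+\eta)\delta$ elsewhere. Call $D$ *suitable* if $|D|=(1\pm\eta)\theta\Delta$ and $\omega_D$ lies in the convex hull of $\mathcal C$.

For small $\varepsilon$ we have $(1-2\theta)h((1+\eta)\delta)>\varepsilon$, so Lemma V.1 applies to sets of this size. By the Chernoff and Markov inequalities, $\mathcal C$ has the following property with probability $1-o(1)$: a random set of density $\theta$ is suitable with probability $1-\exp(-\Omega(\Delta))$. For any graph and any orderings, Lemma II.4 then gives a set $H$ for which all $E(v,H)$ are suitable.

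Put $\pi_v=1-\eta$ for $v\in H$, and $\pi_v=(1+\eta)\delta$ otherwise. Define $x_{\{u,v\}}=\pi_u\pi_v$. The restriction of $x$ to $E(v)$ is $\pi_v\,\omega_{E(v,H)}$, so $x$ comes from a pseudocodeword.

Since $(1-\eta)^2\theta\ge(1+\sqrt2)(1+\eta)\delta$, we have $x(E(v,H))\ge x(E(v))/\sqrt2$ at every vertex. Let $S$ be the set of edges spanned by $H$. Then
$$x(S)\ge\frac1{\sqrt2}\sum_{v\in H\cap A}x(E(v))=\frac1{\sqrt2}\sum_{u\in B}x(E(u,H))\ge\frac{x(E)}2 .$$
By Lemma II.1 the decoder fails on $S$, and $|S|\le(1+\eta)^2\theta^2|E|$.

*Lower bound.* Put $d=(1-\eta)\delta$. For small $\varepsilon$ we have $13\delta+h(d)<\varepsilon$. Call $v$ *bad for $D$* if $|D|\le13\delta\Delta$ and some nonzero word of $\mathcal C(v)$ has fewer than $d\Delta$ ones outside $D$. By a union bound, this has probability at most $2^{(13\delta+h(d))\Delta-r}=\exp(-\Omega(\Delta))$.

Given $\mathcal C$, the probability over the ordering depends only on $|D|$. By Markov's inequality, with probability $1-o(1)$ the code $\mathcal C$ makes it $\exp(-\Omega(\Delta))$ for all $D$. The case $D=\emptyset$ shows that $\mathcal C$ then has relative distance at least $d$. By Lemma II.3, we may assume (6) for any fixed $\zeta>0$. In the rest of the proof, $o(1)$ refers to $\zeta,\gamma\to0$ with $\varepsilon$ and $\eta$ fixed.

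Let $|S|\le s|E|$, where $s=(3+2\sqrt2)d^2/(1+\eta)^2$. Take a pseudocodeword with $x(E)=|E|$. Let $H$ consist of the $\lceil12\delta n\rceil$ vertices with the largest $p_v$ on each side. By (1), all but $o(n)$ vertices have $|E(v,H)|\le13\delta\Delta$. So, by (6),
$$d\Delta\,p_v\le x\big(E(v)\setminus E(v,H)\big) \tag{14}$$
outside a set $W$ of $o(n)$ vertices. By (5), $\sum_{v\in W}p_v=o(n)$.

Let $m_i|E|$ be the total of $x_e$ over the edges with exactly $i$ endpoints in $H$. Let $p'$ equal $0$ on $H$ and $p$ elsewhere. Summing (14) over $H$ and over $B\setminus H$ gives
$$m_1\ge\frac dn\sum_{v\in H}p_v-o(1),\qquad m_0\ge d\,\bar p'_B-o(1).$$
For $v\in A\setminus W$, inequality (14) also gives $d\,p_v\le(Mp')_v$. By (1) and Lemma II.2, $\|Mp'-\bar p'_B\|_A=o(1)$. Hence, with $T=m_0/d^2\le1/d^2$,
$$\sum_{v\in A}(p_v-T)_+=o(n).$$
Let $s_t|E|$ be the number of edges $e\in S$ with $x_e>t$. Each $x_e$ is at most the value of $p$ at its endpoint in $A$, so
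$$x(S)/|E|\le\int_0^Ts_t\,dt+o(1). \tag{15}$$

Let $a_tn$ and $b_tn$ count the vertices with $p_v>t$ in $H\cap A$ and in $H\cap B$. Let $u_t|E|$ count the edges spanned by $H$ with $x_e>t$. Then
$$1=m_0+m_1+m_2\ge\int_0^T\big(d^2+d(a_t+b_t)+u_t\big)\,dt-o(1). \tag{16}$$
We bound the integrand in two cases.

*Case 1:* $\max(a_t,b_t)\ge12\delta$. The integrand is at least $13d^2\ge2.2\,s\ge(2+\eta)s_t$.

*Case 2:* $\max(a_t,b_t)<12\delta$. Then every vertex with $p_v>t$ lies in $H$. By (1), $s_t\le u_t\le a_tb_t+\gamma$, and so $a_t+b_t\ge2\sqrt{s_t}-2\sqrt\gamma$. Also $d\ge(1+\eta)(\sqrt2-1)\sqrt{s_t}$, by the choice of $s$. The integrand is therefore at least
$$(d+\sqrt{s_t})^2-2\sqrt\gamma\ge(2+\eta)s_t-o(1).$$

Now (15) and (16) give $x(S)/x(E)\le1/(2+\eta)+o(1)$. This is less than $1/2$ for small $\zeta$ and $\gamma$. By Lemma II.1, $\rho_1\ge s$. ∎

## VI. Discussion

Table I summarizes the results for a fixed field as $\varepsilon\to0$. It refers to long codes on graphs whose degree is large and whose $\gamma$ is small, depending on $\varepsilon$.

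**Table I.** Fraction of errors corrected by the LP decoder.

| Constituent codes | $\Lambda$ | Fraction |
|---|---|---|
| Random binary, guarantee of [8], [9] | $1$ | $(\frac14+o(1))\,\varepsilon^2/\log_2^2(1/\varepsilon)$ |
| Random binary, randomly ordered, true value | $1$ | $(3+2\sqrt2+o(1))\,\varepsilon^2/\log_2^2(1/\varepsilon)$ |
| Best linear codes | $\Lambda\ge4$ | $\Theta(\varepsilon^2/(\log\log(1/\varepsilon))^2)$ |
| Best linear codes | $1\le\Lambda<4$ | at least $\Omega(\varepsilon^2/(\log\log(1/\varepsilon))^2)$, at most $(2+o(1))\varepsilon^2$ |

For randomly ordered random constituent codes, the binary guarantee of [9] can be improved at high rates by the factor $12+8\sqrt2$, and by no more. A different choice of constituent codes improves it by an unbounded factor. The codes of Section III achieve this although their guaranteed constituent distance is smaller than that of a random code. The constituent distances therefore do not determine even the order of the LP decoding radius.

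All of these statements are asymptotic. In particular, the constant in Theorem III.2 is very small, and we claim no numerical improvement at the rates tabulated in [9]. The comparisons concern codes on the edges of a bipartite graph, and not LDPC codes in general.

The converse in Theorem IV.3 uses reliabilities in the ratio $4$. We have not determined the optimal order for $\Lambda=1$. It remains open whether, with equal reliabilities, expander codes over a fixed field can correct a fraction $\Omega(\varepsilon^2)$ of errors under LP decoding, as they do with Reed–Solomon constituent codes over large fields.
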